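# A Short Proof that Monotone Adversaries Shift the Threshold for Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra, Perry and Wein showed that an adversary who only reinforces the communities of a sparse stochastic block model can make partial recovery impossible strictly above the Kesten–Stigum threshold. Their proof couples the graph to a modified broadcast tree, proves a lower bound on that tree, and then controls long-range correlations.

We prove their theorem, for every average degree greater than one, by a single second moment calculation. The idea is to confine the adversary to the edges leaving a small fixed set of vertices, so that the observed graph still consists of independent pieces. The lower bound uses no trees and no earlier result about block models, only the Cauchy–Schwarz and Hoeffding inequalities. In an appendix, the same method shows that the shift in the threshold stays bounded away from zero as the degree grows.

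## 1 Introduction

### 1.1 Background

In the stochastic block model $G(n,a/n,b/n)$ [HLL83], each of $n$ vertices receives an independent uniform spin $\sigma_v\in\{\pm1\}$. Given the spins, pairs are joined independently, with probability $a/n$ if their spins agree and $b/n$ otherwise. We take $a>b$ to be constants, and write
$$k=\frac{a+b}{2},\qquad \varepsilon=\frac{b}{a+b}$$
for the average degree and the noise.

*Partial recovery* asks for an estimate of the spins that beats random guessing by a constant margin. Decelle et al. [DKMZ11] predicted that it is possible exactly above the Kesten–Stigum threshold, that is, when $(a-b)^2>2(a+b)$, or equivalently $k(1-2\varepsilon)^2>1$. The lower bound is due to Mossel, Neeman and Sly [MNS15], and matching algorithms to Massoulié [Mas14] and to Mossel, Neeman and Sly [MNS18].

### 1.2 Semirandom Models

Semirandom models [BS95, FK01] test whether such a threshold depends on fine details of the input distribution. A *precursor* graph is drawn from the block model. A *monotone adversary*, who knows the spins and may use randomness, then inserts edges inside communities and removes edges between them. Only the edited graph is observed.

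Every edit favors the true partition. Nevertheless, Moitra, Perry and Wein [MPW16] proved that these edits can destroy the information needed to find it.

### 1.3 Our Results

We give a new proof of their main theorem. Part (i) below is the form in [MPW16, Theorem 1.2], and part (ii) is the form in the accompanying talk [Wei].

**Theorem 1.1** (Moitra–Perry–Wein).

1. *For each $k>1$ there is an $\varepsilon\in(0,\frac12)$ with $k(1-2\varepsilon)^2>1$ at which some monotone adversary makes partial recovery information-theoretically impossible.*
2. *For each $a>2$ there is a $C_a>2$ such that some monotone adversary makes partial recovery impossible whenever $0\le b<a$ and $(a-b)^2\le C_a(a+b)$.*

Both parts follow from one explicit statement.

**Theorem 1.2** (main). *Let $k>0$ and $0<\varepsilon<\frac12$, and put $\gamma=\varepsilon^2e^{-k}/40$. If*
$$k(1-2\varepsilon)^2\le1+\gamma^2, \tag{1}$$
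*then there is a monotone adversary, which only deletes edges, against which every estimator $\hat\sigma$ has $\langle\hat\sigma,\sigma\rangle/n\to0$ in probability.*

*Proof of Theorem 1.1.* For (i), condition (1) holds strictly at the critical noise $\varepsilon_0=(1-k^{-1/2})/2\in(0,\frac12)$. By continuity it also holds for slightly smaller $\varepsilon$.

For (ii), fix $a>2$. The left side of (1) equals $(a-b)^2/(2(a+b))$, which decreases strictly from $a/2>1$ to $0$ as $b$ goes from $0$ to $a$. It equals $1$ at some $b_0\in(0,a)$. Thus (1) holds strictly on $[b_0,a)$, and by continuity it holds on $[b_1,a)$ for some $0<b_1<b_0$. Take $C_a=(a-b_1)^2/(a+b_1)$. ∎

We have not optimized the numerical size of the gap. The companion results of [MPW16], on broadcast trees and on semidefinite programs, are not treated here.

The method also gives a uniform gap at large degree. This is not needed for Theorem 1.1, and we prove it in Appendix A.

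**Theorem 1.3.** *There is an absolute constant $c_0>0$ with the following property. If $k\ge3$, $0<\varepsilon<\frac12$ and $k(1-2\varepsilon)^2\le1+c_0$, then some monotone adversary makes partial recovery impossible.*

Montanari and Sen [MS16] showed that, with no adversary, a semidefinite program achieves partial recovery once $k(1-2\varepsilon)^2>1+o(1)$ as $k\to\infty$. The talk [Wei] asks whether their analysis can be made robust. By Theorem 1.3, no algorithm has this recovery guarantee in the semirandom model.

## 2 Models and Adversaries

### 2.1 Preliminaries

Write $\theta=1-2\varepsilon$, $p=k/n$ and $\lambda=k\theta^2$. In the precursor graph, $uv$ is an edge with probability $p(1+\theta\sigma_u\sigma_v)$. All asymptotics are as $n\to\infty$ with the other parameters fixed.

The *overlap* of two spin vectors is $\rho(\sigma,\tau)=\langle\sigma,\tau\rangle/n$. An estimator achieves partial recovery if, for some $\eta>0$, we have $|\rho(\hat\sigma,\sigma)|\ge\eta$ with probability tending to one.

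Let $P_\sigma$ be the law of the observed graph given $\sigma$. For a reference distribution $Q$ of full support, define
$$K(\sigma,\tau)=\sum_G\frac{P_\sigma(G)P_\tau(G)}{Q(G)}.$$
This quantity factors over pieces of the graph that are independent under all three laws. Put $\xi_v=\sigma_v\tau_v$, and consider a pair $uv$ that the adversary never touches and that is an edge with probability $p$ under $Q$. With $r=\sigma_u\sigma_v$ and $r'=\tau_u\tau_v$, its factor is
$$p(1+\theta r)(1+\theta r')+\frac{(1-p-p\theta r)(1-p-p\theta r')}{1-p}=1+\frac{\lambda\,\xi_u\xi_v}{n-k}. \tag{2}$$

We use Hoeffding's inequality [Hoe63] in the following form. If $m$ independent $\pm1$ variables each have mean $h$, then their average equals $y$ with probability at most $e^{-m(y-h)^2/2}$. We also use
$$\cosh z-Bz^2\le e^{z^2/2}\,(1-Bz^2/2)\le e^{(1-B)z^2/2}\qquad(|z|\le1,\ B\ge0), \tag{3}$$
which holds because $\cosh z\le e^{z^2/2}\le2$.

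### 2.2 Discussion

**The Original Proof.** The adversary of [MPW16] looks for degree-two vertices whose neighbors both have the opposite spin, and cuts them off with a tuned probability. We borrow this move. Applied throughout the graph, the cuts interact, and [MPW16] coordinate them with a system of vertex markings. Their analysis has three stages: a coupling to a modified tree, a tree lower bound adapted from [EKPS00], and a long-range correlation bound that sums over all possible precursors. It is the only earlier proof of Theorem 1.1 that we know of.

**Keeping Independence.** We cut only at vertices in a fixed set $W$ of about $\gamma n$ vertices, and we ignore edges inside $W$ when counting degrees. Different cuts then depend on disjoint sets of pairs, so $K$ factors.

Here is why so weak an adversary should suffice. The cuts weaken the paths of length two through $W$, which is an effect of order $\gamma$. They also make the spins in $W$ easier to guess, but the observer profits from this only along edges inside $W$, which is an effect of order $\gamma^2$. For small $\gamma$ the first effect wins.

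**Second Moments.** The second moment of the block model was computed in [MNS15]. Neeman and Netrapalli [NN14] and Banks et al. [BMNN16] restricted it to nearly balanced spins and deduced non-reconstruction by Cauchy–Schwarz. We follow that strategy, and as in [PWB20] we control the second moment through tail bounds on the overlap. Lemma 5.1 is a version of the Cauchy–Schwarz step for high powers of the overlap. It lets us discard factors of $e^{o(n)}$, so the calculation at each vertex need only be accurate to $o(1)$.

### 2.3 Our Adversary

Let $W=\{1,\dots,\lfloor\gamma n\rfloor\}$, and let $U$ consist of the remaining vertices. For $w\in W$, let $N_w$ be the set of neighbors of $w$ **in $U$**.

**Distribution 2.1.** Draw a precursor from $G(n,a/n,b/n)$. Independently for each $w\in W$, do the following.

> If $N_w$ consists of exactly two vertices, both with spin $-\sigma_w$, then with probability $\theta^2$ delete the two edges from $w$ to $N_w$.

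This adversary is monotone. Given $\sigma$, the pairs inside $U$, the pairs inside $W$, and the edited sets $N_w$ are all mutually independent.

Call $\sigma$ *balanced* if $|\sum_{u\in U}\sigma_u|\le n^{2/3}$, and let $\mathbf 1_\sigma$ be the indicator of this event. By Chebyshev's inequality it has probability $1-o(1)$. For a pair $\sigma,\tau$, the overlaps on the two parts are
$$x=\frac1{|U|}\sum_{u\in U}\xi_u,\qquad y=\frac1{|W|}\sum_{w\in W}\xi_w.$$
Finally, put
$$\kappa=(1-\gamma)k,\qquad \mu=\kappa\theta^2,\qquad \pi_d=e^{-\kappa}\kappa^d/d!.$$
By (1), $\mu\le(1-\gamma)(1+\gamma^2)\le1$.

Section 3 computes the factor of $K$ coming from one set $N_w$. Section 4 multiplies the factors, and Section 5 turns the resulting bound into Theorem 1.2.

## 3 The Effect of the Adversary at One Vertex

Let $P_{\sigma,w}$ be the law of the edited set $N_w$ given $\sigma$. For a function $f$, write $f_{\rm e}(z)=\frac12(f(z)+f(-z))$ and $f_{\rm o}(z)=\frac12(f(z)-f(-z))$.

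**Proposition 3.1.** *There are a distribution $Q_1$ of full support on subsets of $U$, and a continuous function $f:[-1,1]\to(0,\infty)$ not depending on $n$, such that*
$$K_w(\sigma,\tau):=\sum_{N\subseteq U}\frac{P_{\sigma,w}(N)P_{\tau,w}(N)}{Q_1(N)}=f(\xi_wx)+o(1)$$
*uniformly over $w\in W$ and balanced $\sigma,\tau$. Moreover, for $|z|\le1$,*
$$f_{\rm e}(z)\le e^{(1-20\gamma)z^2/2},\qquad |f_{\rm o}(z)|\le2|z|\,f_{\rm e}(z). \tag{4}$$

*Proof.* Put $s_u=\sigma_w\sigma_u$ and $s'_u=\tau_w\tau_u$. Over $u\in U$, the averages of $s_u$ and $s'_u$ are $o(1)$, and the average of $s_us'_u$ is $z:=\xi_wx$. Let $Q_0$ be the law of a set that contains each $u\in U$ independently with probability $p$.

*Before the cuts.* With no adversary and with reference law $Q_0$, (2) shows that the sum defining $K_w$ equals
$$\prod_{u\in U}\Big(1+\frac{\lambda s_us'_u}{n-k}\Big)=e^{\mu z}+o(1). \tag{5}$$
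For $N$ of bounded size, the precursor probability of $N$ divided by $Q_0(N)$ is
$$\prod_{u\in N}(1+\theta s_u)\prod_{u\in U\setminus N}\Big(1-\frac{p\theta s_u}{1-p}\Big)=\prod_{u\in N}(1+\theta s_u)+o(1), \tag{6}$$
because $\sigma$ is balanced.

Fix $d$ and draw $d$ distinct vertices of $U$ uniformly at random. Up to $o(1)$ in total variation, their pairs $(s_u,s'_u)$ are independent, each with means $0$ and correlation $z$. Hence, for a fixed symmetric function $F(s)=\sum_{J\subseteq[d]}\hat F(J)\prod_{i\in J}s_i$ of $d$ signs,
$$\sum_{|N|=d}Q_0(N)F(s_N)F(s'_N)=\pi_d\sum_{J\subseteq[d]}\hat F(J)^2z^{|J|}+o(1), \tag{7}$$
where $s_N=(s_u)_{u\in N}$. In particular, the sets of size $d$ contribute $\pi_d(1+\theta^2z)^d+o(1)$ to (5).

*After the cuts.* Let $t=\theta^2\varepsilon^2$. Since $\theta\varepsilon=\theta(1-\theta)/2$, we have $t\le1/64$. Obtain $Q_1$ from $Q_0$ by moving a fraction $t$ of the mass of every two-element set to $\emptyset$. Only the terms with $|N|\in\{0,2\}$ now differ from those in (5).

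For $N=\{u,v\}$, the adversary lowers the ratio (6) by $\theta^2(1-\theta)^2+o(1)=4t+o(1)$ if $s_u=s_v=-1$, and leaves it unchanged otherwise. Up to $o(1)$, the new ratio $P_{\sigma,w}(N)/Q_0(N)$ is therefore
$$(1+\theta s_u)(1+\theta s_v)-t(1-s_u)(1-s_v)=(1-t)+(\theta+t)(s_u+s_v)+(\theta^2-t)s_us_v.$$
By (7), and since $Q_1(N)=(1-t)Q_0(N)$, the two-element sets contribute
$$\pi_2\Big(1-t+\frac{2(\theta+t)^2}{1-t}\,z+\frac{(\theta^2-t)^2}{1-t}\,z^2\Big)+o(1)$$
to $K_w$.

The average of $(1-s_u)(1-s_v)$ over pairs is $1+o(1)$, so the adversary moves mass $t\pi_2+o(1)$ to $\emptyset$. Thus $\emptyset$ has probability $\pi_0+t\pi_2+o(1)$ under each of $P_{\sigma,w}$, $P_{\tau,w}$ and $Q_1$, and this is also its contribution to $K_w$.

Comparing with (5), the changes in the constant term cancel, and $K_w=f(z)+o(1)$ with
$$f(z)=e^{\mu z}+\alpha z-\beta z^2,\qquad \alpha=2\pi_2t\,\frac{2\theta+\theta^2+t}{1-t},\qquad \beta=\pi_2t\,\frac{2\theta^2-\theta^4-t}{1-t}.$$

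*The bounds.* The fraction in $\beta$ lies in $[\theta^2,1]$, because $(1-\theta^2)(\theta^2-t)\ge0$ and $(1-\theta^2)^2\ge0$. Hence
$$\beta\ge\pi_2t\theta^2=\tfrac12e^{-\kappa}\varepsilon^2\mu^2\ge20\gamma\mu^2.$$
Since $f_{\rm e}(z)=\cosh(\mu z)-\beta z^2$ and $\mu\le1$, applying (3) at $\mu z$ gives the first bound in (4).

Also $0\le\alpha\le7t$ and $\beta\le t$, so $\alpha+\beta\le\frac18$. It follows that $f\ge e^{-1}-\frac18>0$, that $f_{\rm e}\ge\frac78$, and that $|f_{\rm o}(z)|\le(\sinh1+\frac18)|z|\le\frac74|z|$. This gives the second bound. ∎

## 4 The Second Moment

From here on we use only the independence noted in Section 2.3, the conclusion of Proposition 3.1, and the inequalities $0<\gamma\le1/20$ and $\lambda\le1+\gamma^2$.

Define $Q$ by including each pair inside $U$ or inside $W$ with probability $p$, and drawing each $N_w$ from $Q_1$, all independently.

**Proposition 4.1.** *Let $\sigma,\tau$ be independent uniform spin vectors, and let $c=\gamma^2/5$. Then, uniformly in $r$,*
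$$\mathbb E\big[K(\sigma,\tau)\,\mathbf 1_\sigma\mathbf 1_\tau\,\mathbf 1\{\rho(\sigma,\tau)=r\}\big]\le e^{-cnr^2+o(n)}.$$

*Proof.* By (2), the pairs inside a set $S\in\{U,W\}$ contribute to $K$ a factor of at most $\exp\big(\lambda(\sum_{v\in S}\xi_v)^2/(2(n-k))\big)$.

Put $h=f_{\rm o}(x)/f_{\rm e}(x)$. Then $|h|<1$ because $f$ is positive, $|h|\le2|x|$ by (4), and $f(\xi_wx)=f_{\rm e}(x)(1+h\xi_w)$. Since $f$ is bounded away from zero, the error in Proposition 3.1 is a factor $e^{o(1)}$ for each $w$. So for balanced $\sigma,\tau$,
$$K(\sigma,\tau)\le\exp\Big(\frac n2\big[\lambda(1-\gamma)^2x^2+\lambda\gamma^2y^2+\gamma(1-20\gamma)x^2\big]+o(n)\Big)\prod_{w\in W}(1+h\xi_w).$$

The right side depends only on $\xi$, which is uniform on $\{\pm1\}^n$. We bound its expectation on the event that $(x,y)$ takes a given value. By Hoeffding's inequality, the given $x$ has probability at most $e^{-|U|x^2/2}$. For fixed $x$, the product over $W$ is the density of independent signs of mean $h$ with respect to uniform signs. Under that law the given $y$ has probability at most $e^{-|W|(y-h)^2/2}$. The expectation on this event is therefore at most $e^{n\Phi/2+o(n)}$, where
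$$\Phi=\big[\lambda(1-\gamma)^2+\gamma(1-20\gamma)-(1-\gamma)\big]x^2+\lambda\gamma^2y^2-\gamma(y-h)^2.$$

Since $\lambda(1-\gamma)^2\le1-2\gamma+2\gamma^2$, the bracket is at most $-18\gamma^2$. Also $\lambda\le2$ and $y^2\le8x^2+2(y-h)^2$. Hence
$$\Phi\le-2\gamma^2x^2-(\gamma-4\gamma^2)(y-h)^2\le-2\gamma^2\big(x^2+(y-h)^2\big).$$

The overlap $\rho$ is a weighted average of $x$ and $y$, so $|\rho|\le2|x|+|y-h|$, and thus $\rho^2\le5(x^2+(y-h)^2)$. This gives $\Phi/2\le-c\rho^2$. Summing over the at most $(n+1)^2$ values of $(x,y)$ with overlap $r$ completes the proof. ∎

## 5 Impossibility of Partial Recovery

**Lemma 5.1.** *For every estimator $\hat\sigma$ and every even $j\ge2$,*
$$\Big(\mathbb E\big[\rho(\hat\sigma(G),\sigma)^j\,\mathbf 1_\sigma\big]\Big)^2\le\mathbb E\big[\rho(\sigma,\tau)^jK(\sigma,\tau)\,\mathbf 1_\sigma\mathbf 1_\tau\big].$$
*Here $\sigma,\tau$ are independent and uniform, and $G\sim P_\sigma$.*

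*Proof.* By conditioning on its internal randomness, we may assume that $\hat\sigma$ is deterministic. The unit vectors $V(\sigma)=(\sigma/\sqrt n)^{\otimes j}$ satisfy $\langle V(\sigma),V(\tau)\rangle=\rho(\sigma,\tau)^j$. Let $M(G)=\mathbb E_\sigma[\mathbf 1_\sigma P_\sigma(G)V(\sigma)]$. Two applications of Cauchy–Schwarz give
$$\mathbb E\big[\rho(\hat\sigma(G),\sigma)^j\mathbf 1_\sigma\big]=\sum_G\langle V(\hat\sigma(G)),M(G)\rangle\le\sum_G\|M(G)\|\le\Big(\sum_G\frac{\|M(G)\|^2}{Q(G)}\Big)^{1/2}.$$
Now substitute $\|M(G)\|^2=\mathbb E_{\sigma,\tau}[\mathbf 1_\sigma\mathbf 1_\tau P_\sigma(G)P_\tau(G)\rho(\sigma,\tau)^j]$. ∎

*Proof of Theorem 1.2.* Fix $\eta>0$, and let $q$ be the probability that $\sigma$ is balanced and $|\rho(\hat\sigma,\sigma)|\ge\eta$. Take $j=2\lfloor c\eta^4n\rfloor$. The overlap has $n+1$ possible values, so Lemma 5.1 and Proposition 4.1 give
$$(\eta^jq)^2\le e^{o(n)}\max_{r\in\mathbb R}r^je^{-cnr^2}=e^{o(n)}\Big(\frac{j}{2ecn}\Big)^{j/2}\le e^{o(n)}\,\eta^{2j}e^{-j/2}.$$
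Thus $q^2\le e^{-c\eta^4n+o(n)}\to0$. Since $\sigma$ is balanced with probability $1-o(1)$, the theorem follows. ∎

## A A Gap that Persists at Large Degree

Deleting a constant fraction of the vertices at random lowers $\lambda$ by a constant factor, as observed in [DdHS23, Appendix D]. A monotone adversary cannot do this, but it can imitate it. Some vertices look by chance as though they belong to the other community, and monotone edits can make their neighborhoods neutral.

*Proof of Theorem 1.3.* Set $\delta=e^{-22}$, $\gamma=\delta/80$ and $c_0=\gamma^2$. Use the notation of Section 2.3 with this value of $\gamma$. Then $\mu\le1$, and $\theta^2\le\frac12$ because $k\ge3$. By Sections 4 and 5, it suffices to find a monotone adversary that edits the sets $N_w$ independently and satisfies the conclusion of Proposition 3.1.

*The adversary.* Consider sign sequences $s=(s_1,\dots,s_d)$ under the measure in which $d\sim\mathrm{Pois}(\kappa)$ and the signs are independent and uniform. In this proof, $\mathbb E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm for that measure. Let $L_\pm(s)=\prod_i(1\pm\theta s_i)$.

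Let $T$ be the operator on densities induced by changing each $-1$ to $+1$ independently with probability $\theta/(1+\theta)$. It is linear, preserves nonnegativity, preserves the mass at each length $d$, and satisfies $TL_-=1$. For a constant $D$ chosen below, put
$$R=\min(L_+,\delta L_-)\,\mathbf 1\{d\le D\},\qquad F=L_+-R+TR.$$

The adversary acts only when $\sigma$ is balanced and $n$ is large. At each $w\in W$ it reads $s=(\sigma_w\sigma_u)_{u\in N_w}$ and selects $w$ with probability $R(s)/L_+(s)$. If $w$ is selected, each edge from $w$ to an opposite-spin vertex of $U$ is deleted independently with probability $\theta/(1+\theta)$. Each deleted edge is replaced by an edge from $w$ to a uniformly random same-spin non-neighbor in $U$. These edits are monotone and preserve $|N_w|$.

*The function $f$.* Given its numbers of same-spin and opposite-spin vertices, the edited set $N_w$ is uniform by symmetry, and so is a set drawn from $Q_0$. By the Poisson limit, these two counts converge to the counts of $+1$ and $-1$ under density $1$ for $Q_0$, and under density $L_+$ for the precursor. The adversary turns density $L_+$ into $F$. Hence
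$$P_{\sigma,w}(N)/Q_0(N)=F(s_N)+o(1)\qquad(|N|\le D),$$
uniformly over balanced $\sigma$. Larger sets keep their precursor probabilities.

Take $Q_1=Q_0$, and let $F_d$ be the restriction of $F$ to length $d$. Correcting the terms of (5) with $|N|\le D$ by means of (7) gives $K_w=f(\xi_wx)+o(1)$, where
$$f(z)=\sum_{d\ge0}\pi_d\sum_{J\subseteq[d]}\hat F_d(J)^2z^{|J|}.$$
This function differs from $e^{\mu z}$ by a polynomial, so it is continuous. Each inner sum is the expectation of $F_d(s)F_d(s')\ge0$ over $z$-correlated signs, so $f\ge\pi_0>0$.

*The truncation error.* Let $H=L_--R/\delta$, so that
$$F=L_+-\delta L_-+\delta+\delta(H-TH). \tag{8}$$
We have $0\le H\le L_-$, and $H$ vanishes unless $\delta L_->L_+$ or $d>D$. Therefore
$$\|H\|^2\le\delta\,\mathbb E[L_-^3/L_+]+\mathbb E[L_-^2\mathbf 1\{d>D\}].$$
The first term equals $\delta\exp\big(\mu(7+\theta^2)/(1-\theta^2)\big)\le\delta e^{15}<25^{-2}$. The second tends to zero as $D\to\infty$, since $\mathbb EL_-^2=e^\mu$ is finite. Choose $D$ so that $\|H\|\le1/25$.

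Since $0\le TH\le TL_-=1$, we have $\|TH\|^2\le\mathbb E[TH]=\mathbb E[H]\le1/25$. Thus $\|H-TH\|\le1/4$.

*The bounds (4).* Since $\hat F_d(\emptyset)=1$ for every $d$,
$$\sqrt{f_{\rm e}(z)-1}=\Big(\sum_d\pi_d\sum_{J\ne\emptyset,\ |J|\text{ even}}\hat F_d(J)^2z^{|J|}\Big)^{1/2}.$$
The right side is a seminorm of $F$, and this seminorm is at most $|z|$ times the $L^2$ norm. It vanishes on constants and on $L_+-L_-$, and its value at $L_+$ is $\sqrt{\cosh(\mu z)-1}$. Using (8) and $z^2/2\le\cosh z-1$, we get
$$\sqrt{f_{\rm e}(z)-1}\le(1-\delta)\sqrt{\cosh z-1}+\frac{\delta|z|}4\le\Big(1-\frac\delta2\Big)\sqrt{\cosh z-1}.$$
Hence $f_{\rm e}(z)\le\cosh z-\delta z^2/4$. As $\delta/4=20\gamma$, inequality (3) gives the first bound in (4).

Finally, $|f_{\rm o}(z)|$ is at most $|z|$ times the squared norm of the odd part of $F$. The odd parts of $L_+$ and $L_-$ both have norm $\sqrt{\sinh\mu}$. So (8) and $f_{\rm e}\ge1$ give
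$$|f_{\rm o}(z)|\le|z|\big((1+\delta)\sqrt{\sinh1}+\delta/4\big)^2\le2|z|\le2|z|f_{\rm e}(z),$$
which is the second bound in (4). ∎
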